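# Sharp error rates for the eigenvalues and eigenvectors of kernel-based Nyström approximation matrices

Claude

*Autonomous unpublished manuscript*

**Highlights**

- The bounds of Chang, Bai, Huang and Hwang are improved for every kernel that they cover.
- Exact worst-case rates are found over a three-parameter scale of kernel classes, which includes unbounded kernels.
- The rates have phase transitions, and all their logarithmic factors are necessary.

**Abstract**

An $n\times n$ kernel matrix built from i.i.d. data is approximated by the Nyström method with $m$ uniformly sampled columns. We determine, up to constants, the worst-case errors of the whole spectrum, of a leading eigenvalue and of a leading eigenvector. The kernels are classified by their eigenvalue decay and by a moment of their ridge leverage function. For bounded kernels with $\lambda_k=O(k^{-\beta})$, the eigenvalue rate is $m^{-2+1/\beta}$ and the eigenvector rate is $m^{-3/2+1/(2\beta)}\sqrt{\log m}$. Spectral-norm estimates give $m^{-1}\log m$ for both. A separate bound holds for arbitrary spectra.

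*Keywords:* Nyström approximation; Eigenvector perturbation; Ridge leverage; Unbounded kernel; Lower bound

## 1. Introduction

The Nyström method [17, 6] reconstructs a large kernel matrix from a few of its columns. In kernel principal component analysis and other spectral methods, the reconstruction is used through its eigenvalues and eigenvectors. This article studies how accurate they are.

Let $X_1,\dots,X_n$ be i.i.d. copies of $X\sim F$, and let $K$ be a nonnegative definite kernel with spectral decomposition
$$K(x,y)=\sum_{k\ge1}\lambda_k\eta_k(x)\eta_k(y),\qquad \lambda_1\ge\lambda_2\ge\dots\ge0,\tag{1}$$
where the $\eta_k$ are orthonormal in $L_2(F)$. Put $M=n^{-1}[K(X_i,X_j)]_{i,j\le n}$. By exchangeability we may take the sampled columns to be the first $m$, where $2\le m<n$. With the corresponding partition of $M$, the approximation and its residual are
$$\widehat M=\begin{bmatrix}M_{11}\\ M_{21}\end{bmatrix}M_{11}^{+}\begin{bmatrix}M_{11}&M_{12}\end{bmatrix},\qquad R=M-\widehat M,$$
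where $^+$ denotes the pseudoinverse. Write $(\lambda_{nk},u_{nk})$ and $(\widehat\lambda_{nk},\widehat u_{nk})$ for the eigenpairs of $M$ and $\widehat M$, in decreasing order. The eigenvectors have unit length, and their signs are chosen so that $\widehat u_{nk}^Tu_{nk}\ge0$. We consider the three errors
$$\sum_{k=1}^n(\lambda_{nk}-\widehat\lambda_{nk})^2,\qquad \lambda_{nk}-\widehat\lambda_{nk},\qquad\|\widehat u_{nk}-u_{nk}\|.\tag{2}$$

Chang, Bai, Huang and Hwang [4, Theorem 2] bounded them by $O_p(\tilde\epsilon_{m,n})$, $O_p(\tilde\epsilon_{m,n}^{1/2})$ and $O_p(\tilde\epsilon_{m,n}^{1/2})$, for an explicit $\tilde\epsilon_{m,n}$, assuming $\mathbb EK^{2+\tau}(X,X)<\infty$. For polynomial spectra their rate for $\tilde\epsilon_{m,n}$ is slower than $m^{-1/6}$, and they observed that it is not tight.

Better estimates are known for bounded kernels. Operator concentration gives a spectral-norm error of order $m^{-1}\log m$. This becomes $(m^{-1}\log m)^{1/a}$ if the ridge leverage function at level $t$ is uniformly $O(t^{-a})$. See Bach [1] and Rudi et al. [14, 13], which are the closest earlier works, and see [7, 9, 8, 16] for related bounds on norms and reconstruction errors. Perturbation theory passes the spectral-norm rate on to each isolated eigenpair. For Sobolev spaces, Krieg and Sonnleitner [10] obtained logarithm-free rates for the related problem of quadrature with random nodes. More recently, Nakatsukasa and Tang [11] bounded Nyström eigenvalue errors given a subspace close to the leading eigenspace, and Bhattacharjee et al. [3] studied eigenvector approximation of a fixed matrix from sampled columns. To our knowledge, the exact orders of the errors (2) have not been determined.

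We have two aims:

(i) to improve all three bounds of [4], for every spectrum and under weaker assumptions; and

(ii) to find the exact worst-case orders of (2) under polynomial decay, for bounded and unbounded kernels alike.

Section 2 states the results, Section 3 proves them, and Section 4 gives two examples. A list of notation follows.

## 2. Main results

**General assumptions.** Write $K_0(x)=K(x,x)$. We assume that $\mathbb EK_0^2(X)<\infty$ and that (1) holds for all $x,y$ in a set of full measure. The second condition follows from the first for continuous kernels on subsets of Euclidean space [15]. Eigenvalues may vanish or be repeated.

Put $\theta=(n-m)/n$. All orders refer to $m\to\infty$ and are uniform in $n>m$.

**Theorem 1.** *Let*
$$\epsilon_{m,n}=\frac{\theta}{m}\inf_{\kappa>0}\Big\{\kappa\sum_{k\ge1}\min\Big(\lambda_k,\frac\kappa m\Big)+\mathbb E\big[K_0^2\,1\{K_0>\kappa\}\big]\Big\}.$$
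*Then*
$$\mathbb E\sum_{k=1}^n(\lambda_{nk}-\widehat\lambda_{nk})^2\le\mathbb E\sum_{k=1}^n\lambda_{nk}(\lambda_{nk}-\widehat\lambda_{nk})\le200\,\epsilon_{m,n}.$$
*For fixed $k$ with $\lambda_k>0$, we have $\lambda_{nk}-\widehat\lambda_{nk}=O_p(\epsilon_{m,n})$. If $\lambda_k$ is also simple, then $\|\widehat u_{nk}-u_{nk}\|=O_p(\epsilon_{m,n}^{3/4})$.*

**Remark 1.** Letting $m\to\infty$ and then $\kappa\to\infty$ shows that $\epsilon_{m,n}=o(\theta/m)$. The definition in [4] gives $\tilde\epsilon_{m,n}\ge c(\theta^2m^{-1/2}+\theta/n)\ge c\,\theta/m$. Hence $\epsilon_{m,n}=o(\tilde\epsilon_{m,n})$ for every kernel covered there. In addition, the exponents $1/2$ and $1/2$ for an eigenpair become $1$ and $3/4$.

To obtain exact rates, define the ridge leverage function
$$\ell_t(x)=\sum_{k\ge1}\frac{\lambda_k}{\lambda_k+t}\,\eta_k^2(x),\qquad t>0.$$
Fix $\beta>1$, $1/\beta\le a\le1$ and $2\le q\le\infty$, with $q>2$ if $a=1$. Let $\mathcal K(\beta,a,q;B)$ be the class of pairs $(K,F)$ such that
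$$\lambda_k\le Bk^{-\beta}\quad(k\ge1),\qquad\|\ell_t\|_{L_q(F)}\le Bt^{-a}\quad(0<t\le1).\tag{3}$$

**Remark 2.** We have $\ell_t\le K_0/t$ and $K_0\le(\lambda_1+1)\ell_1$. So for $a=1$ the second condition in (3) is, up to constants, a bound on $\|K_0\|_q$. This is the hypothesis of [4], with $q=2+\tau$. If instead $\sup_k\|\eta_k\|_{2q}<\infty$, Minkowski's inequality gives the condition with $a=1/\beta$.

The rates involve two scales $\delta\le\Delta$, which depend on $m$:
$$\delta=m^{-\frac{\beta(q-1)}{a\beta q-1}},\quad\Delta=m^{-\frac{q-1}{aq}}\quad(q<\infty);\qquad\quad\delta=m^{-1/a},\quad\Delta=\Big(\frac{\log m}{m}\Big)^{1/a}\quad(q=\infty).$$
Let $1/q+1/q'=1$. For $1\le s\le2$ put
$$\Gamma_s=\begin{cases}\delta^{\,s-1/\beta},&s<aq,\\ \Delta^s\log m,&s=aq,\\ \Delta^s,&s>aq,\end{cases}\qquad\qquad\rho=\Big(\frac{\Gamma_{q'}}{m}\Big)^{1/q'}.$$

**Theorem 2.** *Uniformly over $\mathcal K(\beta,a,q;B)$,*
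$$\|R\|=O_p(\Delta),\qquad\sum_{k=1}^n(\lambda_{nk}-\widehat\lambda_{nk})^2=O_p(\theta\,\Gamma_2).$$
*Fix $k$ and $\gamma>0$. Uniformly over the members with $\lambda_k\ge\gamma$,*
$$\lambda_{nk}-\widehat\lambda_{nk}=O_p(\theta\rho).$$
*Uniformly over those that also satisfy $|\lambda_j-\lambda_k|\ge\gamma$ for all $j\ne k$,*
$$\|\widehat u_{nk}-u_{nk}\|=O_p\big(\sqrt{\theta\Delta\rho}\,\big).$$

**Theorem 3.** *There are $B,c,m_0>0$, depending only on $(\beta,a,q)$, with the following property. Let $m\ge m_0$ and $n\ge2m$. Each of the inequalities*
$$\|R\|\ge c\Delta,\qquad\sum_{k=1}^n(\lambda_{nk}-\widehat\lambda_{nk})^2\ge c\,\Gamma_2,\qquad\lambda_{n1}-\widehat\lambda_{n1}\ge c\rho,\qquad\|\widehat u_{n1}-u_{n1}\|\ge c\sqrt{\Delta\rho}$$
*holds with probability at least $c$ for some $(K,F)\in\mathcal K(\beta,a,q;B)$ with $\lambda_1-\lambda_2\ge1/4$. One may take $F$ to have a density on a compact subset of $\mathbb R$, and $K$ to be continuous with distinct positive eigenvalues.*

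**Remark 3.** The rate for the whole spectrum changes form at $aq=2$. The rates for an eigenpair change form at $a(q-1)=1$. The table lists four cases, with $b=(2\beta-1)(q-1)/(\beta q-1)$.

| Sufficient condition | $(a,q)$ | Sum of squares | Eigenvalue | Eigenvector |
|---|---|---|---|---|
| $\mathbb EK_0^q<\infty$, $q>2$ | $(1,q)$ | $m^{-b}$ | $m^{-b}$ | $m^{-(b+1-1/q)/2}$ |
| $K$ bounded | $(1,\infty)$ | $m^{-2+1/\beta}$ | $m^{-2+1/\beta}$ | $m^{-3/2+1/(2\beta)}\sqrt{\log m}$ |
| $\sup_k\mathbb E\eta_k^4<\infty$ | $(1/\beta,2)$ | $m^{-\beta}$ | $m^{-(\beta+1)/2}$ | $m^{-(2\beta+1)/4}$ |
| $\eta_k$ uniformly bounded | $(1/\beta,\infty)$ | $m^{1-2\beta}$ | $m^{-\beta}$ | $m^{-\beta}(\log m)^{\beta/2}$ |

The estimates of [1, 13, 14] require $q=\infty$, and they lead to the orders $\Delta^{2-1/\beta}$, $\Delta$ and $\Delta$ for (2). Theorem 2 improves all three. For the eigenpair, the gain is a power of $m$ whenever $a>1/\beta$.

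**Remark 4.** Theorem 3 is a worst-case statement over the classes (3), and its kernels depend on $m$ and $n$. A particular kernel may do better. We do not claim optimality over the smaller classes defined by the eigenfunction conditions in the last two rows of the table.

## 3. Technical lemmas

Lemmas 1 and 2 count the large eigenvalues of the residual. Lemmas 3 and 4 control the eigenpairs through $\operatorname{tr}(MR)$. These four lemmas prove Theorem 1, and with Lemma 5 they prove Theorem 2. Lemmas 6 and 7 are used for Theorem 3.

We use the min–max principle and the following standard facts on symmetric matrices [2]. The first also holds for compact nonnegative operators.

- (Weyl) $|\lambda_k(S)-\lambda_k(S')|\le\|S-S'\|$.
- (Hoffman–Wielandt) $\sum_k(\lambda_k(S)-\lambda_k(S'))^2\le\operatorname{tr}(S-S')^2$. Equivalently, $\operatorname{tr}(SS')\le\sum_k\lambda_k(S)\lambda_k(S')$.
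- Let $u$ be a unit vector, and suppose that $|\lambda_j(S)-\lambda|\ge\gamma$ for all $j\ne k$. Expanding $u$ in an eigenbasis shows that the $k$th unit eigenvector $u'$ of $S$, suitably signed, satisfies
$$\|u'-u\|\le\sqrt2\,\|(S-\lambda)u\|/\gamma.\tag{4}$$

Write $K(x,y)=\langle\phi(x),\phi(y)\rangle$, for instance with $\phi(x)=(\sqrt{\lambda_k}\eta_k(x))_k$. Put
$$\phi_i=\phi(X_i),\qquad\Sigma=\mathbb E\,\phi_1\otimes\phi_1,\qquad\Sigma_n=\frac1n\sum_{i\le n}\phi_i\otimes\phi_i.$$
The nonzero eigenvalues of $\Sigma$ and $\Sigma_n$ are the nonzero $\lambda_k$ and $\lambda_{nk}$, and $\ell_t=\langle\phi,(\Sigma+t)^{-1}\phi\rangle$. Let $Q_m$ be the orthogonal projection onto $\{\phi_1,\dots,\phi_m\}^\perp$. Then
$$R_{ij}=n^{-1}\langle\phi_i,Q_m\phi_j\rangle,\qquad0\preceq R\preceq M,\qquad\|R\|=\|Q_m\Sigma_nQ_m\|.$$
Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $Q_m\Sigma Q_m$, so that $\mu_j\le\lambda_j$. Define
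$$N(t)=\#\{j:\mu_j>t\},\qquad r_m(x)=\|Q_m\phi(x)\|^2,\qquad\mathcal F_m=\sigma(X_1,\dots,X_m).$$
Note that $\int r_m\,dF=\sum_j\mu_j$.

The first lemma follows the residual one column at a time, as Chen et al. [5] do for randomly pivoted Cholesky. Here the pivots are uniform and the quantity followed is a Schatten norm.

**Lemma 1.** *Let $p>1$, and let $Z_1,Z_2,\dots$ be i.i.d. in a separable Hilbert space with $\mathbb E\|Z_1\|^{2p}<\infty$. Let $\Pi_m$ project onto $\{Z_1,\dots,Z_m\}^\perp$, and put $S_n=n^{-1}\sum_{i\le n}Z_i\otimes Z_i$. For $n\ge m\ge1$,*
$$\mathbb E\operatorname{tr}(\Pi_mS_n\Pi_m)^p\le\Big(\frac{p-1}{m}\Big)^{p-1}\mathbb E\|Z_1\|^{2p}.$$
*The same bound holds with $S=\mathbb E\,Z_1\otimes Z_1$ in place of $S_n$.*

**Proof.** By exchangeability, it suffices to treat fixed vectors $z_1,\dots,z_n$ drawn in uniformly random order, with $\mathbb E\|Z_1\|^{2p}$ replaced by $V=n^{-1}\sum_i\|z_i\|^{2p}$. Put $A_j=\Pi_jS_n\Pi_j$ and $T_j=\operatorname{tr}A_j^p$.

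Condition on the first $j$ draws. For each $i$ with $\Pi_jz_i\ne0$, let $e_i=\Pi_jz_i/\|\Pi_jz_i\|$. The sums over $i$ below run over these indices. Each of them is drawn next with probability $1/(n-j)\ge1/n$.

If $i$ is drawn, $A_{j+1}$ is the compression of $A_j$ to $e_i^\perp$. Take an orthonormal eigenbasis $(f_l)$ of this compression. By Jensen's inequality,
$$T_{j+1}=\sum_l\langle f_l,A_jf_l\rangle^p\le\sum_l\langle f_l,A_j^pf_l\rangle=T_j-\langle e_i,A_j^pe_i\rangle.$$
Any other draw leaves $T_j$ unchanged. By the inequalities of Hölder and Jensen,
$$T_j=\frac1n\sum_i\|\Pi_jz_i\|^2\langle e_i,A_j^{p-1}e_i\rangle\le V^{1/p}\Big(\frac1n\sum_i\langle e_i,A_j^pe_i\rangle\Big)^{(p-1)/p}.$$
With $\zeta=1/(p-1)$, the conditional mean of $T_j-T_{j+1}$ is therefore at least $V^{-\zeta}T_j^{1+\zeta}$. Hence $\sigma_j=\mathbb ET_j$ satisfies $\sigma_j-\sigma_{j+1}\ge V^{-\zeta}\sigma_j^{1+\zeta}$.

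We may assume that $\sigma_m>0$. For $j<m$, convexity gives
$$\sigma_{j+1}^{-\zeta}-\sigma_j^{-\zeta}\ge\zeta\sigma_j^{-1-\zeta}(\sigma_j-\sigma_{j+1})\ge\zeta V^{-\zeta}.$$
Summing over $j$ yields $\sigma_m\le V((p-1)/m)^{p-1}$.

Finally, $S_n\to S$ almost surely in Hilbert–Schmidt norm. So each eigenvalue of $\Pi_mS_n\Pi_m$ converges, and Fatou's lemma gives the bound for $S$. □

We apply Lemma 1 after the change of variables by $(\Sigma+t)^{-1/2}$ that is used in [1, 13, 14].

**Lemma 2.** *For $p>1$ and $t>0$, let $b_p(t)=2^p((p-1)/m)^{p-1}\,\mathbb E\ell_t^p(X)$. Then*
$$\mathbb EN(t)\le b_p(t),\qquad P\{\max(\mu_1,\|R\|)>t\}\le2b_p(t).$$

**Proof.** Assume that $b_p(t)<\infty$. Take $Z_i=(\Sigma+t)^{-1/2}\phi_i$, so that $\|Z_i\|^2=\ell_t(X_i)$. For $f$ in the range of $Q_m$, put $h=(\Sigma+t)^{1/2}f$. Since $\langle h,Z_i\rangle=\langle f,\phi_i\rangle$, the vector $h$ lies in the range of $\Pi_m$, and
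$$\langle h,Sh\rangle=\langle f,\Sigma f\rangle,\qquad\langle h,S_nh\rangle=\langle f,\Sigma_nf\rangle,\qquad\|h\|^2=\langle f,\Sigma f\rangle+t\|f\|^2.$$
There is an $N(t)$-dimensional space of such $f$ on which $\langle f,\Sigma f\rangle\ge t\|f\|^2$. On that space $\langle h,Sh\rangle\ge\|h\|^2/2$. Thus $N(t)\le2^p\operatorname{tr}(\Pi_mS\Pi_m)^p$, and Lemma 1 gives the first claim.

By Markov's inequality and Lemma 1, both $N(t)=0$ and $\|\Pi_mS_n\Pi_m\|\le1/2$ hold with probability at least $1-2b_p(t)$. In that case $\langle f,\Sigma_nf\rangle\le\|h\|^2/2\le t\|f\|^2$ for all $f$ in the range of $Q_m$, so $\|R\|\le t$. □

The next lemma uses one half of the columns to integrate the residual left by the other half. This sample splitting is familiar from control functionals [12].

**Lemma 3.** *With $l=\lfloor m/2\rfloor$,*
$$\mathbb E[\operatorname{tr}R^2\mid\mathcal F_m]\le\theta^2\sum_j\mu_j^2+\frac\theta n\int r_m^2\,dF,\tag{5}$$
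$$\mathbb E[\operatorname{tr}(MR)\mid\mathcal F_l]\le\frac{2\theta}{m}\int K_0r_l\,dF.\tag{6}$$

**Proof.** The entry $R_{ij}$ vanishes unless $i,j>m$. Separating the terms with $i\ne j$ from those with $i=j$ gives (5). It also gives
$$\mathbb E[\operatorname{tr}(MR)\mid\mathcal F_m]\le\theta^2\|Q_m\Sigma\|_{HS}^2+\frac\theta n\int K_0r_m\,dF.$$
Let $Y=(m-l)^{-1}\sum_{l<i\le m}Q_l(\phi_i\otimes\phi_i)$. Then $Q_mY=0$, so $Q_m\Sigma=Q_m(Q_l\Sigma-Y)$. Given $\mathcal F_l$, the operator $Y$ is an average of i.i.d. terms with mean $Q_l\Sigma$ and squared Hilbert–Schmidt norms $K_0(X_i)r_l(X_i)$. Hence
$$\mathbb E\big[\|Q_m\Sigma\|_{HS}^2\mid\mathcal F_l\big]\le\frac2m\int K_0r_l\,dF.$$
Now (6) follows from $r_m\le r_l$ and $\theta/m+1/n=1/m$. □

**Lemma 4.** *We always have $0\le\widehat\lambda_{nk}\le\lambda_{nk}$ and*
$$\sum_k(\lambda_{nk}-\widehat\lambda_{nk})^2\le\sum_k\lambda_{nk}(\lambda_{nk}-\widehat\lambda_{nk})\le\operatorname{tr}(MR).\tag{7}$$
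*Suppose that $\lambda_k\ge\gamma$. Outside an event of probability at most $64\,\mathbb EK_0^2/(n\gamma^2)$, the following hold.*

*(a) $\lambda_{nk}-\widehat\lambda_{nk}\le2\gamma^{-1}\operatorname{tr}(MR)$.*

*(b) If $|\lambda_j-\lambda_k|\ge\gamma$ for $j\ne k$ and $\|R\|\le\gamma/4$, then $\|\widehat u_{nk}-u_{nk}\|^2\le16\gamma^{-3}\|R\|\operatorname{tr}(MR)$.*

**Proof.** The ordering of the eigenvalues follows from $0\preceq\widehat M\preceq M$, and it gives the first inequality in (7). The second is $\operatorname{tr}(M\widehat M)\le\sum_k\lambda_{nk}\widehat\lambda_{nk}$.

Since $\mathbb E\|\Sigma_n-\Sigma\|_{HS}^2\le\mathbb EK_0^2/n$, outside an event of the stated probability we have $|\lambda_{nj}-\lambda_j|\le\gamma/8$ for all $j$. Then $\lambda_{nk}\ge\gamma/2$, and (7) gives (a).

Under the conditions of (b), $|\widehat\lambda_{nj}-\lambda_{nk}|\ge\gamma/2$ for $j\ne k$. Moreover $(\widehat M-\lambda_{nk})u_{nk}=-Ru_{nk}$, and
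$$\|Ru_{nk}\|^2\le\|R\|\,u_{nk}^TRu_{nk}\le\|R\|\operatorname{tr}(MR)/\lambda_{nk}.$$
Now apply (4). □

**Proof of Theorem 1.** Fix $\kappa>0$. Put $l=\lfloor m/2\rfloor\ge m/3$, $t_0=\kappa/l$ and $\Phi=\sum_k\min(\lambda_k,t_0)$.

Consider the truncated features $\phi'=\phi\,1\{K_0\le\kappa\}$ with $l$ sampled columns, and mark the associated objects by primes. We have $\Sigma'\preceq\Sigma$, $Q_l\preceq Q_l'$ and $\ell_t'\le\kappa/t$. Also $\mathbb E\ell_t'\le\Phi/t_0$ for $t\ge t_0$. Lemma 2 with $p=3$ therefore gives $\mathbb EN'(t)\le32\,t_0\Phi/t^2$ for $t\ge t_0$. For smaller $t$ we use $N'(t)\le\#\{k:\lambda_k>t\}$. Thus
$$\mathbb E\int_{K_0\le\kappa}r_l\,dF\le\mathbb E\operatorname{tr}(Q_l'\Sigma')=\int_0^\infty\mathbb EN'(t)\,dt\le33\,\Phi\le99\sum_k\min(\lambda_k,\kappa/m).$$
On $\{K_0>\kappa\}$ we use $r_l\le K_0$. Then (6) gives $\mathbb E\operatorname{tr}(MR)\le200\,\epsilon_{m,n}$. All the claims now follow from Lemma 4, because $\|R\|^2\le\operatorname{tr}R^2\le\operatorname{tr}(MR)$. □

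From here on, $c$ and $C$ denote positive constants that depend only on the parameters of the class. By Remark 2, condition (3) implies, with $B_1=B(B+1)$ and for all $t>0$,
$$\|K_0\|_q\le B_1,\qquad\|\ell_t\|_q\le B_1t^{-a},\qquad N(t)+\mathbb E\ell_t\le Ct^{-1/\beta}.\tag{8}$$
For $q<\infty$, put $\nu(t)=m^{1-q}t^{-aq}$. The two scales are determined by $\nu(\delta)=\delta^{-1/\beta}$ and $\nu(\Delta)=1$. Since $\log(\Delta/\delta)\asymp\log m$,
$$\Gamma_s\asymp\delta^{s-1/\beta}+\Delta^s+\int_\delta^\Delta t^{s-1}\nu(t)\,dt\asymp\sum_{j\ge0:\ 2^j\delta\le\Delta}(2^j\delta)^s\,\nu(2^j\delta).\tag{9}$$
In particular $\delta^{s-1}\Gamma_1\le C\Gamma_s$. This inequality is immediate when $q=\infty$.

**Lemma 5.** *Fix $1\le s\le2$. Uniformly over $\mathcal K(\beta,a,q;B)$,*
$$\max(\mu_1,\|R\|)=O_p(\Delta),\qquad\sum_j\mu_j^s=O_p(\Gamma_s),\qquad\int r_m^s\,dF=O_p(m^{s-1}\Gamma_s).$$

**Proof.** We use the identity $\sum_j\mu_j^s=s\int_0^\infty t^{s-1}N(t)\,dt$.

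Let $q<\infty$. Then $b_q(t)\le C\nu(t)$. Taking $t=H\Delta$ in Lemma 2, with $H\ge1$ large, proves the first claim. By (8), (9) and Lemma 2,
$$\mathbb E\Big[1\{\mu_1\le H\Delta\}\sum_j\mu_j^s\Big]\le C\int_0^\delta t^{s-1-1/\beta}dt+C\int_\delta^{H\Delta}t^{s-1}\nu(t)\,dt\le C_H\Gamma_s,$$
which proves the second.

Let $q=\infty$. Then $\mathbb E\ell_t^p\le(B_1t^{-a})^{p-1}\mathbb E\ell_t$. The choice $p=1+mt^a/(2eB_1)$ gives
$$b_p(t)\le Ct^{-1/\beta}\exp(-cmt^a).$$
At $t=H\Delta$ this is at most $Cm^{1-cH^a}$, which proves the first claim. Its integral against $t^{s-1}dt$ is $C\delta^{s-1/\beta}$, which proves the second.

For $s=1$ the third claim coincides with the second, so let $s>1$. Let $P_t$ be the spectral projection of $Q_m\Sigma Q_m$ for the interval $(t,\infty)$. Since $\|(Q_m-P_t)(\Sigma+t)^{1/2}\|^2\le2t$,
$$r_m(x)\le\|P_t\phi(x)\|^2+2t\,\ell_t(x).\tag{10}$$
Put $y=r_m/(3m)$. By (10) and Markov's inequality,
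$$F\{y>t\}\le\frac1{mt}\sum_{\mu_j>t}\mu_j+F\{\ell_t>m\}.$$
For $0<t_-\le t_+\le\infty$, and because $s\le q$, we have pointwise
$$y^s\le t_-^{s-1}y+s\int_{t_-}^{t_+}t^{s-1}1\{y>t\}\,dt+t_+^{s-q}y^q,$$
where the last term is omitted if $t_+=\infty$. Integration gives
$$\int y^s dF\le\frac{t_-^{s-1}}{3m}\sum_j\mu_j+\frac{s}{(s-1)m}\sum_j\mu_j^s+s\int_{t_-}^{t_+}t^{s-1}F\{\ell_t>m\}\,dt+t_+^{s-q}\int y^q dF.\tag{11}$$
We shall take $t_-\asymp\delta$, so the first two terms are $O_p(\Gamma_s/m)$.

If $q=\infty$, choose $t_-=(B_1/m)^{1/a}$ and $t_+=\infty$. The third term then vanishes.

If $q<\infty$, choose $t_-=\delta$ and $t_+=H\Delta$. Since $F\{\ell_t>m\}\le C\nu(t)/m$, the third term is at most $C_H\Gamma_s/m$. On the event $\mu_1\le t_+$, (10) gives $y\le t_+\ell_{t_+}/m$. The fourth term is then at most $C_H\Delta^s/m\le C_H\Gamma_s/m$. The probability of this event is uniformly close to one for large $H$.

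Multiplying (11) by $(3m)^s$ completes the proof. □

**Proof of Theorem 2.** The bound on $\|R\|$ is in Lemma 5. By that lemma with $s=2$, the right side of (5) is of order $(\theta^2+\theta m/n)\Gamma_2=\theta\Gamma_2$ in probability. The conditional Markov inequality and the Hoffman–Wielandt inequality give the bound on the sum of squares.

Replacing $m$ by $l=\lfloor m/2\rfloor$ changes $\Gamma_s$ by a bounded factor. By Hölder's inequality and Lemma 5 with $s=q'$,
$$\int K_0r_l\,dF\le B_1\|r_l\|_{q'}=O_p(m\rho).$$
So (6) gives $\operatorname{tr}(MR)=O_p(\theta\rho)$. Lemma 4 yields the last two claims. □

We turn to the lower bounds. Their starting point is the familiar fact that uniform sampling misses small cells, as in coupon collecting (compare [7]). To move an eigenvector as far as possible, we add cells whose features form a simplex. If exactly one of these is missed, the error left on all the other missed cells shows up on that one cell.

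Let $m$ be large, and let $n\ge2m$.

*Levels.* If $a<1$ and $q<\infty$, let $\mathcal T=\{2^j\delta:j\ge0,\ 2^j\delta\le\Delta\}$. Otherwise let $\mathcal T=\{\delta\}$. For $q=\infty$ define $\nu(\delta)=\delta^{-1/\beta}$. In every case $1\le\nu(\tau)\le\tau^{-1/\beta}\le m$ for $\tau\in\mathcal T$.

Form a list $t_1,\dots,t_L$ in which each $\tau\in\mathcal T$ appears $\lceil c_0\nu(\tau)\rceil$ times. The values $\nu(\tau)$ decrease geometrically and $|\mathcal T|=O(\log m)$, so a small fixed $c_0\in(0,1)$ ensures that $L\le m/4$. We have
$$\sum_it_i^s\asymp\Gamma_s\qquad(1\le s\le2).\tag{12}$$
This follows from (9) in the first case, and from $aq>2$ otherwise.

*Weights.* Define $g_i>0$ by $g_i^{2q}=mt_i^{q'}/\sum_jt_j^{q'}$ if $q<\infty$, and by $g_i=1$ if $q=\infty$. Then
$$\rho_0:=\frac1m\sum_it_ig_i^2=\Big(\frac1m\sum_it_i^{q'}\Big)^{1/q'}\asymp\rho.$$
Take orthonormal vectors $e_0,\dots,e_L$, and define the unit vector
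$$w=\sum_{i=1}^Lw_ie_i,\qquad w_i=g_i\sqrt{t_i/(m\rho_0)}.$$

*Simplex.* Let $d=1$ if $q<\infty$, and $d=\lceil m^{1/(2\beta)}\rceil$ if $q=\infty$. Put $p_0=(1+\log d)/m$. Choose $s_1,\dots,s_d$ orthogonal to all the $e_i$, with $\langle s_j,s_{j'}\rangle=1\{j=j'\}-1/d$. Then $\sum_js_j=0$. Put $z_j=s_j+w/d$, so that $\|z_j\|\le1$.

*Kernels.* Take disjoint compact intervals $I_0,\dots,I_L,J_1,\dots,J_d$, called cells. Let $F$ be uniform on each cell, with $F(I_i)=1/m$ for $i\ge1$ and $F(J_j)=p_0$. The remaining mass, which is at least $1/2$, lies on $I_0$. Define $\phi=g\,e_0+\psi$, where
$$(g,\psi)=\begin{cases}(1,\ 0)&\text{on }I_0,\\ (g_i,\ \sqrt{mt_i}\,e_i)&\text{on }I_i,\ i\ge1,\\ (0,\ \sqrt{\Delta/p_0}\,z_j)&\text{on }J_j.\end{cases}$$
Let $K^*(x,y)=\langle\phi(x),\phi(y)\rangle$. Let $K^\circ$ be the kernel obtained by setting $g=0$ off $I_0$ and $\psi=0$ on the $J_j$.

**Lemma 6.** *For some $B$ independent of $m$, both $(K^*,F)$ and $(K^\circ,F)$ belong to $\mathcal K(\beta,a,q;B)$, and both satisfy $\lambda_1-\lambda_2\ge1/3$.*

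**Proof.** We treat $K^*$. The same estimates hold for $K^\circ$. We have
$$\mathbb E\,\psi\otimes\psi=\sum_it_i\,e_i\otimes e_i+\Delta\Big(\sum_js_j\otimes s_j+d^{-1}w\otimes w\Big).$$
The operator in parentheses has norm at most $1$ and rank at most $d$. Hence $\|\mathbb E\,\psi\otimes\psi\|\le2\Delta$.

The integral operator of $K^*$ is the sum of $g\otimes g$ and an operator with the same nonzero eigenvalues as $\mathbb E\,\psi\otimes\psi$. Since $1/2\le\mathbb Eg^2\le2$, we get $1/2\le\lambda_1\le3$ and $\lambda_2\le2\Delta$. For $t<2\Delta$, the number of eigenvalues above $t$ is at most
$$1+d+\#\{i:t_i>t\}\le Ct^{-1/\beta},$$
because $d\le\Delta^{-1/\beta}$. This proves the decay condition and the gap.

If $\phi$ is constant on a cell $U$, then $\Sigma\succeq F(U)\,\phi\otimes\phi$ for that constant value, so $\ell_t\le1/F(U)$ on $U$. In particular, $\ell_t=\langle e_0,(\Sigma+t)^{-1}e_0\rangle\le2$ on $I_0$. On $I_i$, $i\ge1$, it follows that
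$$\ell_t\le\min(m,\ 4g_i^2+2mt_i/t)\le4g_i^2+2m\min(1,t_i/t).$$
On the union of these cells, the first term has $L_q$ norm at most $4$. For $q<\infty$, the $q$th moment of the second term is at most
$$C\sum_{\tau\in\mathcal T}\tau^{-aq}\min(1,\tau/t)^q\le Ct^{-aq}.$$
Indeed, the sum is geometric on both sides of $t$ if $a<1$, and it has one term if $a=1$. For $q=\infty$, use $m\min(1,\delta/t)\le m(\delta/t)^a=t^{-a}$.

On $\bigcup_jJ_j$ we have $\ell_t\le p_0^{-1}\min(1,\Delta/t)\le p_0^{-1}\Delta^at^{-a}$. Finally, $(dp_0)^{1/q}p_0^{-1}\Delta^a$ equals $1$ if $q<\infty$, and is at most $2\beta$ if $q=\infty$. □

Call a cell $U$ *missed* if it contains none of $X_1,\dots,X_m$. Put
$$\pi(U)=\frac{\#\{k\le n:X_k\in U\}}{nF(U)},\qquad\pi_i=\pi(I_i).$$
Call $U$ *exposed* if it is missed and $\pi(U)\ge1/10$.

**Lemma 7.** *There is an absolute constant $c_1>0$ with the following property. Let $\alpha_1,\dots,\alpha_L\ge0$ sum to one. With probability at least $c_1$, exactly one $J_j$ is missed, that cell is exposed, and $\sum_{i:\,I_i\text{ exposed}}\alpha_i\ge c_1$.*

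**Proof.** Fix $i,j\ge1$. The probability that $I_i$ and $J_j$ are missed and no other $J_{j'}$ is missed is at least
$$(1-p_0-1/m)^m-(d-1)(1-2p_0-1/m)^m\ge\frac{e^{-2}-e^{-3}-o(1)}{d}\ge\frac1{20d}.$$
Take two disjoint groups among $X_{m+1},\dots,X_n$, each of size at least $n/5$. The number of points of a group that fall in a cell $U$ is binomial with mean $\mu\ge nF(U)/5\ge2/5$. By the Paley–Zygmund inequality, it is at least $\mu/2$ with probability at least $\mu/(4\mu+4)\ge1/14$. In that case $\pi(U)\ge1/10$.

Use one group for $I_i$ and the other for $J_j$. Let $G_{ij}$ be the event that both cells are exposed and no other $J_{j'}$ is missed. By independence, $P(G_{ij})\ge1/(3920d)$.

For fixed $i$ these events are disjoint. So $W=\sum_{i,j}\alpha_i1_{G_{ij}}$ lies in $[0,1]$ and has mean at least $1/3920$. Hence $P(W\ge c_1)\ge c_1$ with $c_1=1/7840$. □

**Proof of Theorem 3.** Since $nF(U)\ge1$, every cell satisfies $\mathbb E\pi(U)^2\le2$ and $\mathbb Ee^{\pi(U)}\le e^{e-1}$. There are at most $m$ cells. So, with probability tending to one uniformly in $n$,
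$$\max_U\pi(U)\le2\log m,\qquad I_0\text{ is not missed},\qquad\#\{k\le n:X_k\in I_0\}\ge n/4.\tag{13}$$

*Step 1: the sum of squares.* Use $K^\circ$. The matrix $M$ is block diagonal. Under (13), the block of $I_0$ carries the largest eigenvalue, and the other nonzero eigenvalues are among the numbers $t_i\pi_i$. The matrix $\widehat M$ is obtained by setting the blocks of the missed cells to zero.

Let $x$ and $\widehat x$ be the ordered spectra of $M$ and $\widehat M$ without their common first entry. Apply Lemma 7 with $\alpha_i\propto t_i^2$, together with (12) and Markov's inequality. With probability at least $c_1/2$, (13) holds and
$$\|x\|^2-\|\widehat x\|^2=\sum_{I_i\text{ missed}}t_i^2\pi_i^2\ge c\,\Gamma_2,\qquad\|x\|^2\le C\,\Gamma_2.$$
Then $\|x-\widehat x\|\ge(\|x\|^2-\|\widehat x\|^2)/(2\|x\|)\ge c\sqrt{\Gamma_2}$.

*Step 2: the residual of $K^*$.* Now use $K^*$. Write $M=vv^T+A$, where $v_k=g(X_k)/\sqrt n$ and $A_{kk'}=n^{-1}\langle\psi(X_k),\psi(X_{k'})\rangle$. Put
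$$\xi=\frac1n\sum_{k\le n}g(X_k)\psi(X_k)=\sqrt{\rho_0}\sum_i\pi_iw_ie_i.$$
Then $v^TAv=\|\xi\|^2$ has mean at most $2\rho_0$, and $\mathbb E\|v\|^2\le2$. Also $\|A\|\le2\Delta\max_U\pi(U)$. So, with probability at least $c_1/2$, we have (13), the event of Lemma 7 with $\alpha_i=w_i^2$, and
$$\tfrac14\le\|v\|^2\le C,\qquad v^TAv\le C\rho,\qquad\|A\|\le4\Delta\log m.\tag{14}$$
We work on this event. Since $Q_me_0=0$, we have $R_{kk'}=n^{-1}\langle\psi(X_k),Q_m\psi(X_{k'})\rangle$. In particular $0\preceq R\preceq A$.

Let $J_j$ be the missed simplex cell. Put $w'=\sum_{I_i\text{ missed}}w_ie_i$ and $\omega=\|w'\|^2\le1$. We claim that
$$Q_mz_j=Q_mw=\chi\,(w'+\omega s_j),\qquad\chi=\frac1{1+\omega(1-1/d)}\ge\frac12.\tag{15}$$
The span of the sampled features is generated by $e_0$, the $e_i$ of the cells not missed, and the $z_{j'}$ with $j'\ne j$. The first equality in (15) therefore follows from $\sum_{j'}z_{j'}=w$.

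The vector $w'+\omega s_j$ is orthogonal to this span, because $\langle w'+\omega s_j,z_{j'}\rangle=\omega/d-\omega/d=0$. The span contains $w-w'$ and $\sum_{j'\ne j}z_{j'}=(1-1/d)w-s_j$. Hence it also contains
$$w'-\chi(w'+\omega s_j)=\chi\omega\big[(1-1/d)w'-s_j\big].$$
This proves (15).

It follows that
$$\langle Q_mz_j,\xi\rangle=\chi\sqrt{\rho_0}\sum_{I_i\text{ missed}}\pi_iw_i^2\ge c\sqrt\rho.$$
We have $v^TRv=\|Q_m\xi\|^2$ and $\|z_j\|\le1$. For each of the at least $np_0/10$ indices $k$ with $X_k\in J_j$, we also have $(Rv)_k=\sqrt{\Delta/(np_0)}\,\langle Q_mz_j,\xi\rangle$. Therefore
$$v^TRv\ge c\rho,\qquad\|Rv\|^2\ge c\Delta\rho.\tag{16}$$
Since $\|Rv\|^2\le\|R\|\,v^TAv$, (14) and (16) give $\|R\|\ge c\Delta$.

*Step 3: the leading eigenpair.* Write $u=u_{n1}$, $\widehat u=\widehat u_{n1}$ and $\bar v=v/\|v\|$. We have $\widehat M=vv^T+(A-R)$ with $0\preceq A-R\preceq A$. The first eigenvalues of $M$ and $\widehat M$ are at least $1/4$, and all their other eigenvalues are at most $\|A\|\le1/8$.

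Apply (4) to $\widehat M$ with $\lambda=\|v\|^2$. After changing the signs of both $u$ and $\widehat u$ if necessary,
$$\|\widehat u-\bar v\|\le C\|(A-R)\bar v\|\le C\sqrt{\|A\|\rho}.$$
By (14) and (16),
$$\|R^{1/2}\widehat u\|\ge(c-C\|A\|)\sqrt\rho,\qquad\|R\widehat u\|\ge\big(c\sqrt\Delta-C\|A\|^{3/2}\big)\sqrt\rho.$$
The subtracted terms are negligible, because $\Delta$ decays as a power of $m$. Thus $\|R\widehat u\|\ge c\sqrt{\Delta\rho}$, and
$$\lambda_{n1}-\widehat\lambda_{n1}\ge\widehat u^TM\widehat u-\widehat\lambda_{n1}=\widehat u^TR\widehat u\ge c\rho.$$

The vector $R\widehat u$ vanishes on the coordinates belonging to $I_0$. On those coordinates $\bar v$, and hence $\widehat u$, has squared norm at least $c$. So $|\widehat u^TR\widehat u|\le\sqrt{1-c}\,\|R\widehat u\|$. Now project the identity
$$(M-\lambda_{n1})(\widehat u-u)=R\widehat u-(\lambda_{n1}-\widehat\lambda_{n1})\widehat u$$
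onto $\widehat u^\perp$. Since $\|M-\lambda_{n1}\|\le C$, we obtain
$$C\|\widehat u-u\|\ge\big(\|R\widehat u\|^2-(\widehat u^TR\widehat u)^2\big)^{1/2}\ge c\sqrt{\Delta\rho}.$$

*Step 4: distinct positive eigenvalues.* Let $K$ be $K^*$ or $K^\circ$. It is continuous on the union of the cells. Take an ordered eigenbasis of $K$ in the space of cellwise constant functions. Complete it, using cosines on each cell, to a uniformly bounded orthonormal basis $(\eta_k)$ of $L_2(F)$. Put
$$K_\varepsilon(x,y)=K(x,y)+\varepsilon\sum_k2^{-k}\eta_k(x)\eta_k(y).$$
This kernel is continuous, and its eigenvalues are positive and distinct. Its leverage function exceeds that of $K$ by at most $\sum_k(\varepsilon2^{-k}/t)^a\eta_k^2$. So for small $\varepsilon$ it belongs to $\mathcal K(\beta,a,q;B+1)$, and its first gap is at least $1/3$.

For every $x\in\mathbb R^n$, $x^TRx$ is the infimum of $(x+y)^TM(x+y)$ over vectors $y$ supported on the first $m$ coordinates. As $\varepsilon\downarrow0$, the matrices $M_\varepsilon$ decrease to $M$, and hence $R_\varepsilon\to R$. All eigenvalues therefore converge. On the event of Step 2 the leading eigenvalues are simple, so the leading eigenvectors converge up to sign. By Fatou's lemma, the four lower bounds hold for small $\varepsilon$ after halving $c$. □

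## 4. Examples

**Example 1.** Let $K(x,y)=\min(x,y)$, with $F$ uniform on $[0,1]$. This is the test case of [4]. Here $\lambda_k=\pi^{-2}(k-\tfrac12)^{-2}$ and $|\eta_k|\le\sqrt2$, so $(\beta,a,q)=(2,\tfrac12,\infty)$. Theorem 2 bounds the errors (2) by
$$O_p(m^{-3}),\qquad O_p(m^{-2}),\qquad O_p(m^{-2}\log m).$$
The rates in [4] are slightly slower than $m^{-3/70}$, $m^{-3/140}$ and $m^{-3/140}$.

**Example 2.** Let $K$ be bounded, with $\lambda_k=O(k^{-\beta})$. Suppose that the Nyström error of an isolated eigenpair should be $o_p(n^{-1/2})$, below the usual scale of sampling error. The spectral-norm estimate guarantees this when $m\gg\sqrt n\log n$. By Theorem 2, it suffices that
$$m\gg n^{\beta/(4\beta-2)}\ \text{ for the eigenvalue},\qquad m\gg(n\log n)^{\beta/(3\beta-1)}\ \text{ for the eigenvector}.$$
By Theorem 3, neither condition can be relaxed uniformly over the class. For $\beta=2$, the two thresholds are $n^{1/3}$ and $(n\log n)^{2/5}$.

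## Notation

- $M$, $\widehat M$, $R$: the scaled kernel matrix, its Nyström approximation, and their difference.
- $\theta=(n-m)/n$ and $K_0(x)=K(x,x)$.
- $\|\cdot\|$, $\|\cdot\|_{HS}$, $\|\cdot\|_q$: the vector or operator norm, the Hilbert–Schmidt norm, and the $L_q(F)$ norm.
- $\phi$, $\Sigma$, $\Sigma_n$: the feature map and its population and empirical second-moment operators.
- $\ell_t$: the ridge leverage function.
- $Q_m$: the projection onto the orthogonal complement of the sampled features; $r_m=\|Q_m\phi\|^2$.
- $\mu_j$, $N(t)$: the eigenvalues of $Q_m\Sigma Q_m$, and the number of them above $t$.
- $\delta$, $\Delta$, $\Gamma_s$, $\rho$: the scales and rates defined before Theorem 2.
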